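\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.1cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bg}{\overline{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{Volume of homogeneous sublevel sets: Lower bounds for all algorithms based on pushforward moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $g$ be a positive form of degree $m$ in $n$ variables whose unit sublevel set lies in the box $[-1,1]^n$, and let $\bg$ bound $g$ on the box. Henrion and Lasserre showed that a generalized eigenvalue problem recovers the volume of this set from the first $2r$ box moments of $g$ with error $O(r^{n/m}\gamma^{-2r})$, where $\gamma=(\sqrt{\bg}+1)/(\sqrt{\bg}-1)$. We ask whether any other use of the same data does better in the worst case.

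In every fixed even degree $m\ge4$ we construct pairs of forms with the same $2r$ moments and relative volume difference $\gamma^{-(2+o(1))r}$, provided that $\bg\gg n$ and $n\sqrt{\bg}\log r\ll r\le(n/4m)^{m/2}$. In this range no algorithm improves the base $\gamma$. If the box is replaced by the Euclidean ball, the condition $\bg\gg n$ can be dropped, and for $m\ge10$ the order $r$ can be as large as $3^{n/4}$.

The upper bound becomes informative only after about $n\sqrt{\bg}$ moments. We show that in large fixed degree this delay is nearly unavoidable. If $m\ge8$ is a multiple of $4$, $n$ is large and $Cn\le\bg\le n^{m-5}$, then two forms can share $c\,n\,\bg^{\,1/2-1/(m-4)}/\log n$ box moments while their volumes differ by a factor $2^n$.
\end{abstract}

\section{Introduction}

Given a positive definite form $g$ of even degree $m=2s$ on $\R^n$, we are interested in the Lebesgue volume of
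\[
K_g:=\{x\in\R^n: g(x)\le1\}.
\]
This is equivalent to computing a partition function, since
\begin{equation}\label{eq:Z}
\int_{\R^n}e^{-g}\,dx=\Gamma(1+\kappa)\vol K_g,\qquad \kappa:=n/m .
\end{equation}
Pushforward methods choose a simple set $B\supseteq K_g$, integrate a few powers of $g$ over $B$, and work with these numbers only. We study how much they reveal about $\vol K_g$.

\paragraph{Pushforward methods}
The moment-SOS hierarchy for volumes was introduced in \cite{hls}. Its univariate version is due to \cite{jhw}, and for forms it was turned into an eigenvalue problem in \cite{las}. Henrion and Lasserre \cite{hl} extended this to quasi-homogeneous polynomials and gave two algorithms with certified brackets. Their algorithm \textsc{Cheb} has error $O(1/r)$ at order $r$. Their algorithm \textsc{Gevp} has error $O(r^\kappa\gamma^{-2r})$, where
\[
\gamma=\gamma(\bg):=\frac{\sqrt{\bg}+1}{\sqrt{\bg}-1}
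\]
and $\bg>1$ is an upper bound for $g$ on $B$. Their experiments indicate that \textsc{Gevp} does no better than this, and that in high dimension the prefactor delays convergence considerably. This leaves open whether the limitation lies in the algorithm or in its data.

\paragraph{Moment matching}
For arbitrary measures on an interval, the accuracy with which finitely many moments determine an integral is a classical problem, dual to polynomial approximation \cite{kn}. That theory gives no lower bound here, because its extremal measures need not be pushforwards by a form of degree $m$. In spectrum estimation, measures with equal moments are realized as spectra of matrices, that is, by quadratic forms \cite{kv}. Matching $r$ moments in this way takes more than $r$ variables, and then $r^\kappa$ is no longer negligible against $\gamma^{2r}$. We know of no earlier lower bound for the volume that applies to all pushforward algorithms.

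\paragraph{Scope of this paper}
We need forms of fixed degree that share far more moments than they have variables, and whose volumes still differ by as much as the upper bound allows. Three ingredients are borrowed: Paley's orthogonal sign vectors \cite{paley}, the random parity systems used for SOS lower bounds \cite{gri,sch}, and the chains of monomials with exponentially long relations used in invariant theory by Derksen and Makam \cite{dm}. All our examples are homogeneous, so the lower bounds apply to the quasi-homogeneous class of \cite{hl} as well.

\subsection{The volume problem with moment data}

The ambient set $B$ is the box $[-1,1]^n$, as in \cite{hl}, or the Euclidean unit ball. Let $\G=\G(B,m,\bg)$ be the set of real forms of degree $m$ with $1\le g\le\bg$ on $\partial B$. These are the positive forms with $K_g\subseteq B$ and $\max_Bg\le\bg$. The pushforward moments are
\[
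y_k(g):=\frac1{\vol B}\int_Bg^k\,dx .
\]
We define the \emph{ambiguity at order $r$} by
\[
\Delta_r:=\sup\Bigl\{\frac{\vol K_g}{\vol K_{g'}}-1\ :\ g,g'\in\G,\quad y_k(g)=y_k(g')\text{ for }0\le k\le2r\Bigr\}.
\]
Consider any algorithm whose input is $n$, $m$, the bound $\bg$, and the exact values $y_0,\dots,y_{2r}$. Whatever its running time, it cannot guarantee on $\G$ a bracket $[v^-,v^+]$ with relative width $v^+/v^--1$ smaller than $\Delta_r$. This covers \textsc{Cheb}, \textsc{Gevp} and the univariate hierarchies of \cite{jhw,hl}. It does not cover methods that read the coefficients of $g$, such as the multivariate hierarchy.

Throughout, $m$ is fixed. Positive constants $c,C$ and implied constants depend only on $m$ unless stated otherwise. Limits are taken along sequences of parameters $(n,r,\bg)$ with $r\ge2$. The \emph{geometric regime} is
\begin{equation}\label{eq:regime}
\frac{r}{n\sqrt{\bg}\,\log r}\longrightarrow\infty .
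\end{equation}
Since $\log\gamma\ge2/\sqrt{\bg}$, it ensures that factors $r^{O(n)}$ are $\gamma^{o(r)}$.

\paragraph{Running example}
Take quartics on the box, with $\bg=n^{3/2}$ and $r=\lfloor n^2/256\rfloor$. Then \eqref{eq:regime} holds and $2r\log\gamma\sim n^{5/4}/64$.

\subsection{Contribution}

\begin{enumerate}[leftmargin=*,itemsep=0.5em]
\item \textbf{The exact exponential rate.}
Let $m\ge4$, assume \eqref{eq:regime}, and let $r\le(n/4m)^{m/2}$. We prove that
\[
\Delta_r=\gamma^{-(2+o(1))r}
\]
on the box if $\bg/n\to\infty$ (Theorem~\ref{thm:box}), and on the ball with no further condition. On the ball in degree $m\ge10$ the range extends to $r\le3^{n/4}$ (Theorem~\ref{thm:ball}).

\item \textbf{An unavoidable delay.}
On the box, let $m\ge8$ be a multiple of $4$, let $n$ be large, and let $Cn\le\bg\le n^{m-5}$. We prove that $c\,n\,\bg^{\,1/2-1/(m-4)}/\log n$ moments can leave the volume undetermined by a factor $2^n$, whereas $O(n\sqrt{\bg}\log n)$ moments give relative error $2^{-n}$ (Theorem~\ref{thm:delay}).
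\end{enumerate}

\section{Families of forms with equal moments}

We first restate the upper bound of \cite{hl} with an explicit constant, because $n$ will grow with $r$. We then reduce the lower bound to finding a complex form with a cyclic symmetry of large order.

\subsection{The upper bound}

\begin{proposition}[Relative error of \textsc{Gevp}]\label{prop:upper}
For every $r\ge1$ we have $\Delta_r\le16\,(2r\bg)^\kappa\gamma^{-2r}$. In particular $\Delta_r\le\gamma^{-(2+o(1))r}$ under \eqref{eq:regime}.
\end{proposition}

\begin{proof}
The upper bound returned by \textsc{Gevp} is
\[
v_r^+=\min_{p\ne0,\ \deg p\le r}\ \int_Bp(g)^2dx\Big/\int_0^1p(t)^2\,\kappa t^{\kappa-1}dt ,
\]
a function of $y_0,\dots,y_{2r}$. The form $g$ pushes Lebesgue measure on $\R^n$ to $\vol K_g\cdot\kappa t^{\kappa-1}dt$, and $K_g\subseteq B\subseteq\{g\le\bg\}$. Hence, for each admissible $p$,
\[
0\le\frac{v_r^+}{\vol K_g}-1\le\int_1^{\bg}p^2\,\kappa t^{\kappa-1}dt\Big/\int_0^1p^2\,\kappa t^{\kappa-1}dt .
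\]
As in \cite{hl}, let $p$ be the degree-$r$ Chebyshev polynomial of $[1,\bg]$. The numerator is at most $\bg^{\,\kappa}$. We have $|p(0)|\ge\gamma^r/2$, and all zeros of $p$ exceed $1$, so $|p|\ge\gamma^r/4$ on $[0,1/2r]$. The denominator is therefore at least $(2r)^{-\kappa}\gamma^{2r}/16$. Two forms with the same moments have the same $v_r^+$, which gives the first claim. The second follows because \eqref{eq:regime} forces $\bg\le r^2$ eventually.
\end{proof}

\subsection{Rotating a phase}

Let $H$ be a positive definite form and $P$ a form with complex coefficients, both of degree $m$ on $\R^n$, with $|P|\le H$. Set
\begin{equation}\label{eq:family}
g_\theta:=aH-b\,\re(e^{\ii\theta}P),\qquad a:=\frac{\bg+1}2,\quad b:=\frac{\bg-1}2,
\end{equation}
so that $H\le g_\theta\le\bg H$.

\begin{lemma}[Equal moments]\label{lem:equal}
If $\int_BH^lP^i\bar P^j\,dx=0$ whenever $0<|i-j|<N$, then $y_k(g_\theta)$ is independent of $\theta$ for $k<N$. This is the case if an orthogonal map preserves $B$ and $H$ and multiplies $P$ by a primitive $N$-th root of unity.
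\end{lemma}

\begin{proof}
In the expansion of $g_\theta^k$, the term $H^lP^i\bar P^j$ carries the factor $e^{\ii(i-j)\theta}$, and $|i-j|\le k$. For the second statement, change variables by the given map.
\end{proof}

The volume does depend on $\theta$, and we detect this through its $N$-th Fourier coefficient. Let $\sigma$ be the radial projection onto $\{H=1\}$ of the uniform probability measure on $K_H$, and put
\[
\mu_k:=\re\int P^{N+j}\bar P^{j}\,d\sigma\qquad\text{for }k=N+2j,\ j\ge0 .
\]

\begin{lemma}[Different volumes]\label{lem:gap}
Consider a sequence of data $(n,N,\bg,H,P)$ with $n\ge m$, $N\ge2$ and $N/(n\sqrt{\bg}\log N)\to\infty$. Suppose that, for a fixed constant $C$,
\begin{equation}\label{eq:mu}
\mu_k\ge k^{-Cn}\qquad\text{for all }k=N+2j\ge N\sqrt{\bg}/4 .
\end{equation}
Then there are $\theta,\theta'$ with $\vol K_{g_\theta}/\vol K_{g_{\theta'}}-1\ge\gamma^{-(1+o(1))N}$.
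\end{lemma}

\begin{proof}
By integration along rays,
\[
V(\theta):=\frac{\vol K_{g_\theta}}{\vol K_H}=\int\bigl(a-b\re(e^{\ii\theta}P)\bigr)^{-\kappa}d\sigma\ \in(0,1].
\]
Expand the integrand in a binomial series, which converges absolutely because $b<a$. Since $2a/b=\gamma+\gamma^{-1}$, the coefficient $\widehat V$ of $e^{\ii N\theta}$ satisfies
\[
\re\widehat V=a^{-\kappa}\gamma^{-N}\sum_{k=N+2j}\frac{(\kappa)_k}{k!}\,p_k\,\mu_k,\qquad
p_k:=\binom kj\frac{\gamma^{N}}{(\gamma+\gamma^{-1})^k}.
\]
Here $(\kappa)_k$ is the rising factorial, and $1\le(\kappa)_k/k!\le(k+1)^\kappa$ because $\kappa\ge1$.

The number $p_k$ is the probability that a walk from $0$ with independent steps $\pm1$, of probabilities $\gamma^{\pm1}/(\gamma+\gamma^{-1})$, is at $N$ at time $k$. Its drift is $2\sqrt{\bg}/(\bg+1)$, which lies between $\bg^{\,-1/2}$ and $2\bg^{\,-1/2}$. Put $T:=N\sqrt{\bg}$, so that $T\le N^2$ eventually. The mean hitting time of $N$ is at most $T$, and Markov's inequality gives $\sum_{k\le2T}p_k\ge1/2$. For $k<T/4$ the mean position is at most $N/2$, and Hoeffding's inequality gives
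\[
p_k\le e^{-N^2/8k}\le e^{-N/(2\sqrt{\bg})}.
\]
By assumption this is eventually smaller than $N^{-C'n}$ for every fixed $C'$. Using \eqref{eq:mu} for $k\ge T/4$ and $|\mu_k|\le1$ for the other $k$, we get
\[
\sum_k\frac{(\kappa)_k}{k!}\,p_k\mu_k\ \ge\ \tfrac14(2T)^{-Cn}-T^{\kappa+1}e^{-N/(2\sqrt{\bg})}\ \ge\ N^{-O(n)}.
\]
Finally $\max V/\min V-1\ge\max V-\min V\ge|\widehat V|\ge N^{-O(n)}\gamma^{-N}$.
\end{proof}

\begin{remark}[Adding variables]\label{rem:pad}
Let $g$ be a form in $n_0\le n$ variables with $g\ge\|x\|_\infty^m$. The form $g+\sum_{i>n_0}x_i^m$ satisfies the same inequality on $\R^n$, and its maximum on the box is larger by at most $n$. Applied to two forms, this operation preserves equality of their box moments up to a given order. By \eqref{eq:Z} it also preserves the ratio of their volumes.
\end{remark}

\section{The exact rate on the box}\label{sec:box}

We take for $P$ a product of $s$ quadratic forms with cyclic symmetries of distinct prime orders. The orders multiply while the numbers of variables add. To lose nothing in $\bg$, the maxima of $|P|/H$ are placed at vertices of the box.

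\subsection{A block with orthogonal vertices}\label{sec:block}

Let $q\equiv3\pmod4$ be prime and $d:=2q+2$. Let $\chi$ be the Legendre symbol modulo $q$, with the convention $\chi(0)=-1$. Then $\sum_\alpha\chi(\alpha)\chi(\alpha+j)=-1$ for $j\not\equiv0$, so the vectors $u_j:=(1,(\chi(\alpha-j))_{\alpha\in\Z_q})$ are pairwise orthogonal \cite{paley}. Put
\[
v_j:=(u_j,u_{-j})\in\{\pm1\}^d,\qquad j\in\Z_q .
\]
Shifting the two halves in opposite directions is a coordinate permutation $U$ with $Uv_j=v_{j+1}$. Exchanging the halves is a coordinate permutation $R$ with $Rv_j=v_{-j}$.

On a block $\R^d$ we use the inner product $\langle x,x'\rangle:=\frac1d\sum_\alpha x_\alpha x'_\alpha$ and its norm $\|\cdot\|$. In this section derivatives and Lebesgue measure refer to this inner product, which does not affect ratios of volumes. The $v_j$ are orthonormal. Define
\[
z_j:=\langle x,v_j\rangle,\qquad\rho:=\|x\|^2,\qquad\ell:=\sum_{j\in\Z_q}e^{2\pi\ii j/q}z_j^2 .
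\]
Then $|\ell|\le\rho$, $\ell\circ U=e^{2\pi\ii/q}\ell$ and $\ell\circ R=\bar\ell$. For $0<\eps<1/10$ let
\[
h:=\frac1s\bigl(\rho^s+2\eps A+\eps W\bigr),\qquad
A:=\rho^s-\sum_jz_j^m,\qquad W:=\frac1d\sum_\alpha x_\alpha^m-\rho^s .
\]
The forms $A$ and $W$ are nonnegative, at most $1$ on the box, invariant under $U$ and $R$, and zero at $\pm v_j$. The term $A$ isolates these $2q$ points, and $W$ will keep the sublevel set inside the box.

\subsection{Absence of cancellation}

The next integral oscillates with frequency $N$, in a dimension that tends to infinity. We show that its phase is almost constant where the mass lies.

\begin{lemma}[Block integral]\label{lem:block}
Let $m\ge4$. There is $C_0=C_0(m,\eps)$ such that, if $q\ge C_0$, $q$ divides $N$, and $k=N+2j\ge\max(C_0N\sqrt d,\,d^2)$, then
\[
\int_{\R^d}\ell^{N+j}\bar\ell^{\,j}e^{-kh}\,dx\ \ge\ k^{-d}e^{-k/s}.
\]
\end{lemma}

\begin{proof}
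In this proof constants depend on $m$ and $\eps$, but not on $q$. The symmetry $R$ shows that the integral is real. It equals $e^{-k/s}\int e^{-k\Phi}\cos(N\arg\ell)\,dx$, where
\begin{equation}\label{eq:Phi}
\Phi:=h-\log|\ell|-\frac1s\ \ge\ \frac1s\bigl(\rho^s-\log\rho^s-1+2\eps A\bigr)\ \ge\ 0 .
\end{equation}
Since $\Phi(v_0)=0$, also $\nabla\Phi(v_0)=0$.

\emph{Convexity near $v_0$.} Up to a constant, $\Phi$ is the sum of the convex function $\frac{\eps}{sd}\sum x_\alpha^m$ and of
\[
\Phi_0:=\frac1s\Bigl((1+\eps)\rho^s-2\eps\sum_iz_i^m\Bigr)-\log|\ell| .
\]
The Hessian of $\Phi_0$ at $v_0$ has eigenvalue $2(m-1)(1-\eps)+2$ along $v_0$, eigenvalue $2(1+\eps)-2\cos(2\pi i/q)$ along $v_i$ for $i\neq0$, and eigenvalue $2(1+\eps)$ on the orthogonal complement. All are at least $2\eps$. For $\|x-v_0\|\le1/4$ we have $|\ell-1|\le9/16$, and the first three derivatives of $\rho^s$, $\sum z_i^m$ and $\log\ell$ have operator norms bounded in terms of $m$. Hence there is a constant $\delta\in(0,1/4]$ such that
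\[
\nabla^2\Phi\succeq\eps I\quad\text{on }\Omega:=\{\|x-v_0\|\le\delta\}.
\]

\emph{Mass of $\Omega$.} The ball of radius $k^{-1/2}$ about $v_0$ lies in $\Omega$ for large $q$. On it $|x_\alpha|\le2$, so $\nabla^2\Phi\preceq CI$ and $k\Phi\le C$. Its volume is at least $(kd)^{-d/2}$. Thus $\int_\Omega e^{-k\Phi}\ge ck^{-d}$.

\emph{The phase on $\Omega$.} Let $\E$ be expectation for the probability measure on $\Omega$ with density proportional to $e^{-k\Phi}$. The field $(x-v_0)e^{-k\Phi}$ has nonnegative flux through $\partial\Omega$, so the divergence theorem gives
\[
k\eps\,\E\|x-v_0\|^2\le k\,\E\langle x-v_0,\nabla\Phi\rangle\le d .
\]
We use the Brascamp--Lieb inequality \cite{bl,bole}: a probability density $e^{-\Psi}$ on a convex domain with $\nabla^2\Psi\succeq\lambda I$ satisfies $\operatorname{Var}f\le\lambda^{-1}\E\|\nabla f\|^2$ for smooth $f$. Apply it to $\psi:=\arg\ell=\operatorname{Im}\log\ell$. The map $R$ preserves the measure and changes the sign of $\psi$, so $\E\psi=0$. Also $\nabla\psi(v_0)=0$, so $\|\nabla\psi\|\le C\|x-v_0\|$. Therefore $\E\psi^2\le Cd/k^2$, and for large $C_0$
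\[
\E\cos(N\psi)\ge1-CN^2d/k^2\ge\tfrac12 .
\]

\emph{The remaining region.} Suppose that $x$ has distance more than $\delta$ from every $\pm v_i$, that is, $\rho+1-2\max|z_i|>\delta^2$. We claim that $\Phi\ge c(1+\rho)$. If $|\rho-1|\ge\delta^2/8$, this follows from \eqref{eq:Phi}. Otherwise $\max z_i^2\le1-\delta^2/4\le\rho-\delta^2/8$, so $A\ge\rho(\rho^{s-1}-\max z_i^{m-2})\ge c$, and \eqref{eq:Phi} applies again. The integral of $e^{-k\Phi}$ over this region is thus at most $e^{-ck}(\pi/ck)^{d/2}$. For large $q$ this is at most $k^{-d}$, because $d\le\sqrt k$.

\emph{Conclusion.} The $2q$ balls $\pm U^i\Omega$ are disjoint, and they contribute equally because $q$ divides $N$. Hence $\int e^{-k\Phi}\cos(N\arg\ell)\ge(cq-1)k^{-d}\ge k^{-d}$.
\end{proof}

\subsection{Optimality of the base}

\begin{theorem}[Exact rate on the box]\label{thm:box}
Let $B=[-1,1]^n$ and let $m\ge4$ be even. If \eqref{eq:regime} holds, $\bg/n\to\infty$ and $r\le(n/4m)^{m/2}$, then
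\[
\Delta_r=\gamma^{-(2+o(1))r}.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:upper} only the lower bound is needed. Fix $\eps\in(0,1/10)$. By the prime number theorem for arithmetic progressions there are distinct primes $q_1,\dots,q_s\equiv3\pmod4$, all larger than $(2r)^{1/s}$ and asymptotic to it. Then $N:=q_1\cdots q_s$ satisfies $2r<N\sim2r$. Take one block for each prime, in disjoint variables, and index its objects by $i$. The total dimension $n_0\sim m(2r)^{1/s}$ is eventually at most $n$. Put
\[
H:=\sum_{i=1}^sh_i,\qquad P:=\prod_{i=1}^s\ell_i,\qquad H_0:=\frac1s\sum_{i=1}^s\rho_i^s .
\]
Then $|P|\le\prod\rho_i\le H_0\le H$. Let $g_\theta$ be the family \eqref{eq:family} with $\bg':=(1-5\eps)\bg$ in place of $\bg$.

\emph{Moments.} The coordinate permutation $(U_1,\dots,U_s)$ preserves $H$ and multiplies $P$ by a primitive $N$-th root of unity. By Lemma~\ref{lem:equal}, the box moments of $g_\theta$ up to order $2r$ do not depend on $\theta$.

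\emph{Volumes.} Let $k=N+2j\ge N\sqrt{\bg'}/4$. Since $\bg'/d_i\to\infty$ and $N\ge cd_i^2$, Lemma~\ref{lem:block} eventually applies to every block. With $\kappa_0:=n_0/m$, integration along rays gives
\[
k^{-n_0}e^{-k}\le\int P^{N+j}\bar P^je^{-kH}dx=\vol K_H\cdot\kappa_0\,\Gamma(\kappa_0+k)\,k^{-\kappa_0-k}\,\mu_k .
\]
On $K_H$ each $\rho_i$ is at most $2$, so $\vol K_H\le3^{n_0}$. By Stirling's formula, $\kappa_0\Gamma(\kappa_0+k)k^{-\kappa_0-k}\le e^{-k}k^{O(n_0)}$. Thus \eqref{eq:mu} holds in dimension $n_0$. By Lemma~\ref{lem:gap}, two members of the family have relative volume difference at least $\gamma(\bg')^{-(2+o(1))r}$.

\emph{Containment in the box.} We have
\[
g_\theta\ge H_0+b\Bigl(H_0-\prod_i\rho_i\Bigr)+\frac{a\eps}s\sum_iW_i ,
\]
where all terms are nonnegative. Suppose $g_\theta(x)\le1$. Then $H_0\le1$ and $H_0-\prod\rho_i\le1/b\to0$. By compactness and the equality case of the arithmetic-geometric mean inequality in $s$ variables, $\max_i\rho_i\le1+o(1)$. Moreover $d_iW_i\le sd_i/(a\eps)\to0$. Within one block,
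\[
dW=\sum_\alpha\bigl(x_\alpha^{2s}-\rho^s-s\rho^{s-1}(x_\alpha^2-\rho)\bigr).
\]
Each summand is nonnegative, and it is at least $(x_\alpha^2-\rho)^s$ when $x_\alpha^2\ge\rho$. So $\|x\|_\infty\le1+o(1)$, uniformly in $x$ and $\theta$. By homogeneity, $(1+\eps)g_\theta\ge\|x\|_\infty^m$ eventually.

\emph{Conclusion.} On the box, $(1+\eps)g_\theta\le(1+\eps)(1+3\eps)\bg'\le(1-\eps)\bg$. Since $n\le\eps\bg$ eventually, Remark~\ref{rem:pad} turns the forms $(1+\eps)g_\theta$ into members of $\G$. Hence $\Delta_r\ge\gamma(\bg')^{-(2+o(1))r}$. As $\bg\to\infty$, we have $\log\gamma(\bg')\sim(1-5\eps)^{-1/2}\log\gamma(\bg)$. Now let $\eps\to0$.
\end{proof}

\paragraph{Running example}
Two blocks, with $q_1,q_2\sim n/\sqrt{128}$, give quartics sharing about $n^2/128$ box moments. The best relative accuracy that can be guaranteed from these moments is $\exp(-(1+o(1))\,n^{5/4}/64)$, and \textsc{Gevp} attains it.

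\begin{remark}[On the hypotheses]
The condition $\bg/n\to\infty$ excludes little, because $\G$ is empty on the box unless $\bg\ge n/m^2-1$. Indeed, the average of $g$ over the vectors of $\{0,1\}^n$ with $j$ ones is a polynomial in $j$ of degree at most $m$. It vanishes at $0$ and lies in $[1,\bg]$ at $1,\dots,n$, so Markov's inequality gives $m^2\ge n/(1+\bg)$, as in \cite{ns}.

Some upper limit on $r$ is also necessary, by the argument of \cite{bs}. For fixed $n$ and $m$, Hilbert's basis theorem shows that finitely many of the polynomial equations $y_k(g)=y_k(g')$ imply all of them. Hence $\Delta_r=0$ for large $r$.
\end{remark}

\section{The delay before convergence}\label{sec:delay}

Proposition~\ref{prop:upper} gives no small relative error until $r$ exceeds $n\sqrt{\bg}$, up to logarithms. We now show that the factors $n$ and $\sqrt{\bg}$ do multiply, up to a loss that is small in large degree.

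For odd $Q$, the real part of a random $Q$-th root of unity has vanishing odd moments below order $Q$. Yet it reaches $1$ and stays about $Q^{-2}$ away from $-1$. We attach such a variable to each of $M$ parity constraints. The moments then fail to detect satisfiability until order about $MQ$.

\subsection{A parity system}

The following is a standard property of random parity systems \cite{gri,sch}. We include the short proof.

\begin{lemma}[Parity system]\label{lem:xor}
For every large even $M$ there are monomials $\chi_1,\dots,\chi_M$ of degree $4$ in $\xi\in\R^{M/2}$ and signs $\eta^-\in\{\pm1\}^M$ such that:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item if $S\neq\emptyset$ and $\prod_{j\in S}\chi_j$ is even in every variable, then $|S|>M/600$;
\item if $\xi$ has no zero coordinate, then $\eta_j^-\chi_j(\xi)<0$ for at least $M/10$ indices $j$.
\end{enumerate}
\end{lemma}

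\begin{proof}
Choose the $4M$ factors independently and uniformly. If a product of $k$ monomials is even, its $4k$ factors can be matched in equal pairs. This has probability at most $(4k)^{2k}(2/M)^{2k}$. So (i) fails with probability at most $\sum_{1\le k\le M/600}(64ek/M)^k<1$. The monomials realize at most $2^{M/2}$ sign patterns, and a Hamming ball of radius $M/10$ has at most $2^{0.47M}$ points. Take $\eta^-$ outside all these balls.
\end{proof}

\subsection{Equal moments with exponentially different volumes}

\begin{theorem}[Delay]\label{thm:delay}
Let $B=[-1,1]^n$ and let $m\ge8$ be a multiple of $4$. There are $c_1,C_1>0$, depending only on $m$, such that for all large $n$ and all $\bg$ with $C_1n\le\bg\le n^{m-5}$,
\begin{align*}
1+\Delta_r&\ge2^n&&\text{if}\quad r\le c_1\,n\,\bg^{\,1/2-1/(m-4)}/\log n,\\
\Delta_r&\le2^{-n}&&\text{if}\quad r\ge C_1\,n\,\bg^{\,1/2}\log n .
\end{align*}
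\end{theorem}

\begin{proof}
The second line follows from Proposition~\ref{prop:upper}, since $\Delta_r$ is non-increasing in $r$. For the first, note that $s=m/2$ is even. Let $\Lambda\ge1$ be a constant depending on $m$, to be chosen at the end.

\emph{Construction.} Define $q$ by $(2q)^{m-4}=\bg/(80\Lambda)$. Choose $s-2$ distinct primes $q_i\equiv3\pmod4$ in $[q,2q]$, and let $Q$ be their product. A \emph{cell} consists of one block of Section~\ref{sec:block} for each of these primes. On a cell consider the forms of degree $m-4$
\[
X:=\re\prod_i\ell_i,\qquad Y:=\prod_i\rho_i .
\]
The product $\prod\ell_i$ is a combination of $Q$-th roots of unity with nonnegative coefficients of sum at most $Y$. As $Q$ is odd,
\begin{equation}\label{eq:asym}
-(1-2Q^{-2})\,Y\le-\cos(\pi/Q)\,Y\le X\le Y .
\end{equation}

Take $M$ cells, with forms $X_j,Y_j$, together with the variables $\xi$ of Lemma~\ref{lem:xor}. Let $x\in\R^D$ collect all these variables, where $M$ is the largest even integer for which $D\log\bg\le n$. Since $n\le\bg\le n^{m-5}$, we have $M\to\infty$, and
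\begin{equation}\label{eq:MQ}
MQ\asymp n\,\bg^{\,1/2-1/(m-4)}/\log n
\end{equation}
with constants depending on $m$ and $\Lambda$. Let $G_j\ge|\chi_j|$ be the mean of the fourth powers of the four factors of $\chi_j$. Add variables $t\in\R$ and $w_1,\dots,w_L\in\R^m$, where $L:=\lfloor(n-1-D)/m\rfloor\ge n/2m$. For $\eta\in\{\pm1\}^M$ define forms of degree $m$ by
\begin{align*}
E_\eta(t,x)&:=\Lambda\sum_{\alpha=1}^D(x_\alpha^s-t^s)^2+\frac{5\Lambda Q^2}M\sum_{j=1}^M\bigl(G_jY_j-\eta_j\chi_jX_j\bigr),\\
f_\eta(t,x,w)&:=t^m+\sum_{i=1}^L\bigl(|w_i|^s-t^s\bigr)^2+E_\eta(t,x),
\end{align*}
where $|\cdot|$ is the Euclidean norm. Every summand is nonnegative. We compare $\eta^+:=(1,\dots,1)$ with $\eta^-$, and write $E_\pm,f_\pm$.

\emph{Admissibility.} If $f_\eta\le1$, every coordinate has $s$-th power at most $2$. Hence $4f_\eta\ge\|(t,x,w)\|_\infty^m$. On the box,
\[
4f_\eta\le4(1+m^sL+\Lambda D)+40\Lambda Q^2\le Cn+\bg/2 .
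\]
For large $C_1$, Remark~\ref{rem:pad} therefore turns $4f_\pm$ into members of $\G$.

\emph{Moments.} Write $f_\eta=F-\frac{5\Lambda Q^2}M\sum\eta_j\chi_jX_j$. The form $F$ does not depend on $\eta$, is even in each coordinate of $\xi$, and is invariant under the shift $(U_i)_i$ of each cell. The power $f_\eta^k$ is a combination of the terms
\[
F^{k_0}\prod_{j=1}^M(\eta_j\chi_jX_j)^{k_j},\qquad k_0+\dots+k_M=k.
\]
Let $S:=\{j\ge1:k_j\text{ odd}\}$. If $S$ is empty, the term does not depend on $\eta$. Suppose that $S$ is nonempty and the term has nonzero integral over the box. Sign changes of $\xi$ and Lemma~\ref{lem:xor}(i) give $|S|>M/600$. An odd power of $X_j$ of order below $Q$ averages to zero over the shifts of cell $j$, so $k_j\ge Q$ for all $j\in S$. Thus $k>MQ/600$, and the moments of $f_+$ and $f_-$ agree up to order $MQ/600$. By \eqref{eq:MQ} and \eqref{eq:Z}, it remains to show that $Z_\pm:=\int e^{-f_\pm}$ satisfy $Z_+\ge2^nZ_-$.

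From here on, $c$ and $C$ do not depend on $\Lambda$, and $n$ is large in terms of $\Lambda$. Each $w_i$ contributes to $Z_\pm$ the factor
\[
\phi(t):=\int_{\R^m}e^{-(|w|^s-t^s)^2}dw=C\int_0^\infty e^{-(u-t^s)^2}u\,du\ \asymp\ 1+t^s .
\]

\emph{The unsatisfiable system.} We claim that $E_-\ge\Lambda t^m/4$. If some $x_\alpha^s\le t^s/2$, the first sum gives this. Otherwise $\xi$ has no zero coordinate and $G_jY_j\ge\min_\alpha x_\alpha^m\ge t^m/4$ for all $j$. For each of the at least $M/10$ indices with $\eta_j^-\chi_j<0$, \eqref{eq:asym} gives $G_jY_j-\eta_j^-\chi_jX_j\ge2Q^{-2}G_jY_j$. The second sum then gives the claim. Consequently
\[
E_-\ge\frac{\Lambda t^m}8+\frac12\sum_\alpha(x_\alpha^s-t^s)^2 .
\]
Since $|u^s-t^s|\ge\bigl||u|-|t|\bigr|^s$, the integral $\int_\R e^{-(u^s-t^s)^2/2}du$ is bounded uniformly in $t$. As $L\ge\Lambda$, we obtain
\[
Z_-\le C^n\sup_{T\ge0}\,(1+T)^Le^{-\Lambda T^2/8}\le C^n(L/\Lambda)^{L/2}.
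\]

\emph{The satisfiable system.} Let $x^*$ have $\xi=(1,\dots,1)$ and equal $v_0$ in every block. Each summand of $E_+(1,\cdot)$ vanishes at $x^*$. Without its coefficient, it is $C$-Lipschitz for $\|\cdot\|_\infty$ on $[-2,2]^D$, and the coefficients add up to at most $\bg$. Hence, for $L^{1/m}\le t\le2L^{1/m}$ and $\|x-tx^*\|_\infty\le\bg^{\,-3}$, homogeneity gives $E_+(t,x)\le Cn\bg^{\,-2}\le1$. Integrating over this set and using $D\log\bg\le n$, we get
\[
Z_+\ge e^{-2^mL-1}\,(cL^{1/2})^L\,\bg^{\,-3D}\ge c^nL^{L/2}.
\]

Thus $Z_+/Z_-\ge(c/C)^n\Lambda^{n/4m}$, which is at least $2^n$ for a suitable $\Lambda$.
\end{proof}

\section{The exact rate on the ball}\label{sec:ball}

On the box, $\bg$ must grow with $n$, so Theorem~\ref{thm:box} involves $\gamma$ only through $\log\gamma\sim2/\sqrt{\bg}$. On the ball, $\bg$ can stay fixed, and the exact value of $\gamma$ turns out to be optimal. The rotations of the ball also allow symmetries of exponentially large order. In this section $H:=|x|^m$, so $\sigma$ is the uniform measure on the unit sphere and every $g_\theta$ lies in $\G$.

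\subsection{Products of quadratic forms}

\begin{lemma}[Polynomial order]\label{lem:poly}
Let $q_1,\dots,q_s$ be distinct primes with sum at most $n$ and product $N$. There is a form $P$ of degree $m$ with $|P|\le|x|^m$ that satisfies the hypothesis of Lemma~\ref{lem:equal} and has $\mu_k\ge k^{-Cn}$ for all $k=N+2j$.
\end{lemma}

\begin{proof}
On disjoint sets of coordinates put $\ell_i:=\sum_{\alpha\in\Z_{q_i}}e^{2\pi\ii\alpha/q_i}x_{i,\alpha}^2$, and let $P:=s^s\prod\ell_i$. The arithmetic-geometric mean inequality gives $|P|\le|x|^m$. The simultaneous cyclic shift multiplies $P$ by a primitive $N$-th root of unity.

Let $x$ be standard Gaussian. The joint cumulant of $e$ copies of $\ell_i$ and $e'$ copies of $\bar\ell_i$ is $2^{e+e'-1}(e+e'-1)!\,q_i$ if $q_i$ divides $e-e'$, and zero otherwise. Moments are sums of products of cumulants, so $\E\,\ell_i^{N+j}\bar\ell_i^{\,j}\ge2^k(k-1)!$. Using $\E|x|^{2sk}=2^{sk}(n/2)_{sk}$ and $(sk)!\le s^{sk}k!^s$, we get
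\[
\mu_k\ge\frac{s^{sk}(k-1)!^s}{(n/2)_{sk}}\ge k^{-s}\frac{(sk)!}{(n)_{sk}}\ge k^{-s}(sk+1)^{-n}.\qedhere
\]
\end{proof}

\subsection{A chain attached to a cycle}

A chain of monomials $\bar z_j^3z_{j+1}$ produces a relation of exponential length, as in \cite{dm}. This makes many moments equal, but it does not give \eqref{eq:mu}. For that, $|P|$ must attain its maximum at a point where its terms are proportional to the coefficients of the relation. We arrange this by giving most of the weight to a cycle whose amplitude compensates for that of the chain.

\begin{lemma}[Exponential order]\label{lem:exp}
Let $m\ge10$, $J\ge16$, $L\ge1$ and $2(J+L+1)\le n$. Then the conclusion of Lemma~\ref{lem:poly} holds with $N=(J+1)3^L$.
\end{lemma}

\begin{proof}
\emph{Construction.} Group some coordinates of $x$ into $w\in\C^J$ and $z=(z_0,\dots,z_L)\in\C^{L+1}$. Let $\lambda_j:=2\cdot3^{-j-1}$ for $j<L$ and $\lambda_L:=3^{-L}$, so that $\sum\lambda_j=1$. Let $\tau$ be the positive unit vector with $\tau_0^2=1/2$ and with $\tau_j^2$ proportional to $3^{-j/2}$ for $1\le j\le L$. Then $\tau_j^4\ge3^{-j}/9$ for all $j$. Put $\zeta_j:=z_j/\tau_j$, $\zeta_{L+1}:=\zeta_L$, and
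\[
F:=\sum_{j=0}^L\lambda_j\frac{3|\zeta_j|^4+|\zeta_{j+1}|^4}4,\qquad\varphi:=4z_0^2\bigl(|z|^2-|z_0|^2\bigr).
\]
We have $\sum\lambda_j|\bar\zeta_j^3\zeta_{j+1}|\le F\le16|z|^4$ and $|\varphi|\le|z|^4$, and $F=\varphi=1$ at $z=\tau$. Define $P:=5^54^{-4}|x|^{m-10}P_0$, where
\[
P_0:=\Bigl(|z|^4-\frac F{J+1}\Bigr)\Bigl(|z|^4\sum_{i=1}^{J-1}\bar w_iw_{i+1}+\varphi\,\bar w_Jw_1\Bigr)+\frac{|w|^2|z|^4}{J+1}\sum_{j=0}^L\lambda_j\bar\zeta_j^3\zeta_{j+1}.
\]
Regard $P$ as a sum of $J$ cycle terms and $L+1$ chain terms, denoted $P_\alpha$. Since $\sum|w_iw_{i+1}|\le|w|^2$ around the cycle,
\[
\sum_\alpha|P_\alpha|\le5^54^{-4}|x|^{m-10}|w|^2|z|^8\le|x|^m .
\]

\emph{The relation.} Each $P_\alpha$ is the product of a character in the arguments of $w,z$ and a nonnegative function that does not depend on these arguments. Consider a product of these characters with integer exponents. It is trivial exactly when all cycle terms have the same exponent $e$ and the chain exponents satisfy
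\[
2e=3e_0,\qquad e_{j-1}=3e_j\quad(1\le j<L),\qquad e_{L-1}=2e_L .
\]
The solutions are the integer multiples of the vector $(N_\alpha)$ with entries $3^L$ on the cycle and $3^L\lambda_j$ on the chain. Its entries add up to $N$. It follows that $\int P^i\bar P^jd\sigma=0$ unless $N$ divides $i-j$, and that every term in the multinomial expansion of this integral is nonnegative.

\emph{The lower bound.} Let $x^*$ be the unit vector with $w_i=(5J)^{-1/2}$ and $z=(4/5)^{1/2}\tau$. Substitution gives $P_\alpha(x^*)=N_\alpha/N=:p_\alpha$. For $k=N+2j$, choose integers $l_\alpha\ge0$ with sum $j$ and $|l_\alpha-jp_\alpha|<1$. Keep only the term with exponents $N_\alpha+l_\alpha$ in $P^{N+j}$ and $l_\alpha$ in $\bar P^j$. This gives
\[
\mu_k\ge\Pi\,\Pi'\int\prod_\alpha\bigl(|P_\alpha|/p_\alpha\bigr)^{N_\alpha+2l_\alpha}d\sigma ,
\]
where $\Pi$ and $\Pi'$ are the multinomial probabilities of the counts $(N_\alpha+l_\alpha)$ and $(l_\alpha)$ under the law $(p_\alpha)$.

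A multinomial probability is at least the product of the Poisson probabilities with the same means. Here each count is within $1$ of its mean, and the means lie in $[1/k,k]$ (for $j=0$, simply $\Pi'=1$). By Stirling's formula each Poisson probability is at least $c/k$. Hence $\Pi\,\Pi'\ge k^{-Cn}$.

By Bernstein's inequality on great circles, each $P_\alpha$ is $m$-Lipschitz on the sphere. On the cap of angular radius $1/(2mk^2)$ about $x^*$ we therefore have $|P_\alpha|/p_\alpha\ge1-1/2k$, so the integrand is at least $1/2$. This cap has measure at least $k^{-Cn}$.
\end{proof}

\subsection{Optimality of the base}

\begin{theorem}[Exact rate on the ball]\label{thm:ball}
Let $B$ be the Euclidean unit ball, let $m$ be even, and assume \eqref{eq:regime}. Suppose that either $m\ge4$ and $r\le(n/4m)^{m/2}$, or $m\ge10$ and $r\le3^{n/4}$. Then $\Delta_r=\gamma^{-(2+o(1))r}$.
\end{theorem}

\begin{proof}
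By Proposition~\ref{prop:upper} and Lemmas~\ref{lem:equal} and~\ref{lem:gap}, it suffices to apply Lemma~\ref{lem:poly} or Lemma~\ref{lem:exp} with $2r<N\sim2r$. Note that $n\to\infty$ and $r/n\to\infty$. In the first case, take the primes used for Theorem~\ref{thm:box}. In the second, let $L$ be the least integer with $3^L\ge10r/n$, and let $J:=\lfloor2r/3^L\rfloor$. For large $n$ we have $1\le L\le n/4$ and $n/15-1\le J\le n/5$, so Lemma~\ref{lem:exp} applies. Finally $2r<(J+1)3^L\le2r(1+15/n)$.
\end{proof}

\section{Conclusion and outlook}

In the ranges of Theorems~\ref{thm:box} and~\ref{thm:ball}, the rate of \textsc{Gevp} is the rate at which the moments themselves determine the volume. No other quadrature rule, extrapolation or univariate relaxation can improve its worst-case exponent, even for quartics. A faster guarantee needs other data about $g$, or a smaller class of forms.

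Two questions remain. The thresholds in Theorem~\ref{thm:delay} differ by a factor $\bg^{\,1/(m-4)}\log^2n$, and we do not know the true delay in low degree. We also do not know whether, on the box, the rate $\gamma^{-2r}$ remains optimal beyond $r\asymp n^{m/2}$, as it does on the ball for $m\ge10$.

\end{document}
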